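# On the minimax risk of polynomial functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the exact order of the minimax prediction risk in functional regression with an arbitrary continuous polynomial of degree $p\ge2$. The polynomial need not have square integrable kernels, and no source or capacity condition is imposed. For predictors of Hölder smoothness $s$ on a $d$-dimensional cube, the rate depends on the degree and changes its form at $s=d(p-1)/(2p)$. A convex least squares scheme attains it. For Gaussian predictors the transition disappears, and for Brownian motion the rate is $N^{-(p+1)/(2p+1)}$. In both settings every linear regularization scheme misses the optimal rate by a power of the sample size $N$.

## 1. Introduction

Many regression problems have a curve or an image as their input. If the response depends linearly on that input, the optimal prediction rates are well understood, see e.g. [3]. The classical step beyond linearity is a polynomial, since by Fréchet's theorem [9] continuous polynomials approximate every continuous functional on compact sets of curves. Polynomial functional regression (PFR) was proposed by Yao and Müller [25].

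Holzleitner and Pereverzyev [13] developed a regularization theory for PFR with

$$U(x)=u_0+\sum_{l=1}^p\int u_l(t_1,\dots,t_l)\,x(t_1)\cdots x(t_l)\,dt,\qquad u_l\in L^2 .$$

Several regularization parameters are treated in [10]. Gupta and Sivananthan [11] allow functional responses and prove matching lower bounds. The rates in [11, 13] rest on source and capacity conditions for an operator built from the moments of the predictor up to order $2p$. The degree is hidden in these hypotheses, so its statistical cost cannot be read off. Moreover, square integrable kernels exclude the energy $\int x(t)^2dt$, the lagged product $\int x(t)x(t+h)dt$ and the interaction $x(t_1)x(t_2)$. Finally, [13] points out that its schemes remain linear, which raises the question of whether this costs accuracy.

Results for larger classes of functionals do not settle these points. Jirak et al. [16] obtain polynomial upper bounds for supersmooth functionals. Hoang, Wang and Zech [12] find the minimax exponent for holomorphic maps, up to an arbitrarily small loss, when the input has independent uniform coordinates. Li and Zhang [17] bound Kolmogorov widths by expanding multilinear forms into dyadic blocks. We use such an expansion too, but counting the dimensions of the blocks yields only the exponent $2s/(2s+d)$, which turns out to be suboptimal for every finite degree.

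We treat all continuous polynomials on $C([0,1]^d)$ and prove the following.

- For predictors in a Hölder ball, the minimax risk has the order (2) below. Upper and lower bounds agree up to constants, also at the critical smoothness. The optimal estimator solves a convex problem of polynomial size (Theorem 1), and degree and smoothness can be chosen from the data (Corollary 1).
- For each Gaussian predictor whose Cameron–Martin space is of Sobolev type, the first rate in (2) is the exact one for all $s>0$ (Theorem 2).
- Linear estimators cannot beat $N^{-2s/(2s+d)}$. Selecting the best of $N^{o(1)}$ of them does not improve the exponent (Theorem 3).

The gain over linear methods comes from the inequalities of Littlewood and Bohnenblust–Hille, which force the coefficients of a bounded polynomial to be compressible. This idea was introduced for learning on the uniformly sampled discrete cube in [7], see also [8, 14]. Our lower bounds use random multilinear forms in the tradition of Kahane, Salem and Zygmund.

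Section 2 contains the results and their proofs, Section 3 deals with computation and parameter choice, and Section 4 gives examples.

## 2. Setting and main results

### 2.1. Setting and assumptions

Fix $\mathbb I=[0,1]^d$, $s>0$, $\sigma>0$ and an integer $p\ge2$. A continuous polynomial of degree at most $p$ is a map $U(x)=\sum_{l=0}^pT_l(x,\dots,x)$, where $T_l$ is a bounded symmetric $l$-linear form on $C(\mathbb I)$. Let $\mathcal P_p$ consist of those with $|U(x)|\le1$ whenever $\|x\|_\infty\le1$. Let $\mathcal P_p^2\subset\mathcal P_p$ consist of those with $|U(x)|\le1$ whenever $\|x\|_{L^2}\le1$.

We observe

$$Y_i=U^+(X_i)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$

where $U^+\in\mathcal P_p$, the $X_i$ have law $\rho$, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$, and all these variables are independent. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, and $\langle\cdot,\cdot\rangle_N$, $\|\cdot\|_N$ for the empirical inner product and norm. The excess prediction risk of $U$ is $\|U-U^+\|_\rho^2$, and the minimax risk of a class $\mathcal P$ is

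$$\mathcal R_N(\mathcal P,\rho)=\inf_{\hat U}\sup_{U^+\in\mathcal P}\mathbb E\|\hat U-U^+\|_\rho^2 .$$

We impose one of two assumptions. Here $\mathcal C^s=B^s_{\infty,\infty}(\mathbb I)$ is the Hölder–Zygmund space, with a norm dominating $\|\cdot\|_\infty$.

**Assumption 1.** The law $\rho$ is concentrated on the unit ball $\mathbb B$ of $\mathcal C^s$.

**Assumption 2.** The law $\rho$ is a centered Gaussian measure on $C(\mathbb I)$, whose Cameron–Martin space $\mathcal H$ embeds continuously into $H^{s+d/2}(\mathbb I)$. Conversely, the elements of $H^{s+d/2}(\mathbb R^d)$ supported in some fixed cube $\mathbb I_0\subset\mathbb I$ embed continuously into $\mathcal H$.

Put $a=s/d$ and $a_l=(l-1)/(2l)$. The rate under Assumption 1 will be

$$\psi_N=\begin{cases}N^{-\frac{2sp+d}{2sp+dp+d}},&a>a_p,\\[2pt] N^{-1/2}\log N,&a=a_p,\\[2pt] N^{-\frac{2sp}{2sp+dp-d}},&a<a_p.\end{cases}\tag{2}$$

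Throughout, $N$ is sufficiently large and $|\cdot|$ is the Euclidean norm. Constants $c,C>0$ may depend on $d,s,p,\sigma$, on the two systems introduced next and, under Assumption 2 only, on $\rho$.

*Interpolation.* Fix an integer $r\ge s+d/2$. Let $I_k$ be continuous piecewise polynomial interpolation of coordinate degree $r$ on the dyadic cubes of side $2^{-k}$, with nodes $\Gamma_k=(r2^k)^{-1}\mathbb Z^d\cap\mathbb I$. Set $I_{-1}=0$ and

$$c_k(x)=\big((x-I_{k-1}x)(t)\big)_{t\in\Gamma_k}.$$

Then $I_kx-I_{k-1}x=\Psi_kc_k(x)$, where the maps $\Psi_k:\ell_\infty(\Gamma_k)\to C(\mathbb I)$ from nodal values to interpolants are uniformly bounded. Also $I_kx\to x$ uniformly. The Whitney and Bramble–Hilbert estimates on each cube (see [6] for fractional orders) give

$$\|c_k(x)\|_\infty\le C2^{-ks}\|x\|_{\mathcal C^s},\qquad |c_k(x)|\le C2^{-ks}\|x\|_{H^{s+d/2}} .\tag{3}$$

*Wavelets.* Let $\phi$ be a sufficiently regular, compactly supported orthonormal wavelet on $\mathbb R^d$. Under Assumption 1 put $\mathbb I_0=\mathbb I$. For a large fixed $j_0$ and $j\ge j_0$, let $m_j=2^{d(j-j_0)}$ and select $pm_j$ of the functions $\phi(2^j\cdot-\nu)$, $\nu\in\mathbb Z^d$, supported in $\mathbb I_0$. Define

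$$z_j(x)=\Big(2^{jd}\int x(t)\phi(2^jt-\nu)\,dt\Big)_\nu,\qquad \Theta_jy=\sum_\nu y_\nu\,\phi(2^j\cdot-\nu),$$

and split $z_j=(z_j^1,\dots,z_j^p)$ into groups of length $m_j$. Orthogonality and the wavelet characterization of function spaces [21] give $z_j\Theta_{j'}=\delta_{jj'}\mathrm{Id}$ and, for some $c_0>0$,

$$\sum_j\frac{|z_j(x)|^2}{m_j}\le C\|x\|_{L^2}^2,\qquad c_0\sum_j2^{-js}\Theta_jy_j\in\mathbb B\quad\text{if all }\|y_j\|_\infty\le1,\tag{4}$$

$$|z_j(x)|\le C2^{-js}\|x\|_{H^{s+d/2}},\qquad \|\Theta_jy\|_{H^{s+d/2}}\le C2^{js}|y| .\tag{5}$$

### 2.2. Tensor norms and auxiliary estimates

For an array $u$ with $l$ indices and $q\in\{2,\infty\}$, let

$$\|u\|_{[q]}=\sup_{\|y^1\|_q,\dots,\|y^l\|_q\le1}\langle u,y^1\otimes\dots\otimes y^l\rangle,\qquad \|u\|_{1,2}=\sum_t|u_t|,$$

where $u_t$ is the slice with first index $t$. Let $\Lambda_l$ be the set of integer vectors $k$ with $k_1\ge\dots\ge k_l\ge0$. For $k\in\Lambda_l$ put $\Phi_k(x)=c_{k_1}(x)\otimes\dots\otimes c_{k_l}(x)$ and

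$$M_k=2^{d(k_1+\dots+k_l)},\qquad L_k=2^{d(k_2+\dots+k_l)},\qquad Q_k=2^{dk_1}M_k^{-1/l}\ge1 .$$

Up to constants, $M_k$ is the size of $\Phi_k$ and $L_k$ is the size of a slice. The number $Q_k$ measures how unequal the levels are, and

$$L_k=M_k^{2a_l}/Q_k .\tag{6}$$

**Lemma 1.** Let $T$ be a symmetric $l$-linear form on $C(\mathbb I)$ of norm at most one. There are arrays $u_k$ with $\|u_k\|_{[\infty]}\le C(l,r,d)$ such that $T(x,\dots,x)=\sum_{k\in\Lambda_l}\langle u_k,\Phi_k(x)\rangle$ whenever $\sum_i\|c_i(x)\|_\infty<\infty$.

**Lemma 2.** Let $A\ge1$, and let $\gamma,\delta,\eta$ be real numbers with $\delta>\gamma\eta$. With sums over $k\in\Lambda_l$ and $C$ independent of $A$,

$$\sum_{M_k\le AQ_k^\eta}M_k^\gamma Q_k^{-\delta}\le CA^\gamma\quad(\gamma>0),\qquad \sum_{M_k>AQ_k^\eta}M_k^\gamma Q_k^{-\delta}\le CA^\gamma\quad(\gamma<0).$$

For $\gamma=0$ the first sum is at most $C\log(2A)$.

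For a bounded class $\mathcal G$ of functions on $\mathbb B$, and a standard Gaussian vector $g\in\mathbb R^N$, define

$$w(\mathcal G)=\sup_{x_1,\dots,x_N\in\mathbb B}\ \mathbb E\sup_{f\in\mathcal G}\frac1{\sqrt N}\sum_ig_if(x_i).$$

The next lemma is what lets us avoid logarithmic losses.

**Lemma 3.** Let $h_1,\dots,h_m$ be vector-valued functions on $\mathbb B$ with $|h_t(x)|\le B$. For every integer $n\ge1$, the class $\{\sum_t\langle u_t,h_t\rangle:\sum_t|u_t|\le1\}$ is a union of at most $(e+m/n)^{2n}$ classes $\mathcal G_\tau$ with

$$w(\mathcal G_\tau)\le CB\sqrt{\log(e+m/n)} .$$

**Lemma 4.** (a) Let $m^{p-1}\le n\le m^p/64$. There are points $y_i=(y_i^1,\dots,y_i^p)\in\{\pm1\}^{pm}$, $i\le n$, with the following property. Let $v_i=m^{-p/2}y_i^1\otimes\dots\otimes y_i^p$, let $G$ be their Gram matrix, and let $S_\omega=\sum_i\omega_iv_i$. Then at least half of all $\omega\in\{\pm1\}^n$ satisfy

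$$\|S_\omega\|_{[2]}\le C\sqrt{n/m^{p-1}},\qquad |G\omega-\omega|\le\sqrt n/4 .$$

(b) At least half of all sign arrays $\omega\in(\mathbb R^m)^{\otimes p}$ satisfy $\|\omega\|_{[2]}\le C\sqrt m$.

We also need three known results.

**Lemma 5** (Littlewood [19], Bohnenblust–Hille [1]). There is $C_l$ such that every finite array $u$ with $l$ indices satisfies

$$\|u\|_{1,2}\le C_l\|u\|_{[\infty]},\qquad \|u\|_{\ell_{2l/(l+1)}}\le C_l\|u\|_{[\infty]} .$$

**Lemma 6** (Vitale [23]). For every bounded $H\subset\mathbb R^N$,

$$\mathbb E\exp\sup_{h\in H}\big(\langle g,h\rangle-|h|^2/2\big)\le\exp\mathbb E\sup_{h\in H}\langle g,h\rangle .$$

**Lemma 7** (Fano's method, see [22]). Let $q\ge32$, let $\Omega\subset\{\pm1\}^q$ have at least $2^qe^{-q/16}$ elements, and let $U_\omega\in\mathcal P$ for $\omega\in\Omega$. Suppose that

$$\frac{bq}N\le\|U_\omega-U_{\omega'}\|_\rho^2\le\frac{\sigma^2q}{100N}\qquad\text{whenever }|\omega-\omega'|\ge\sqrt q .$$

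Then $\mathcal R_N(\mathcal P,\rho)\ge bq/(8N)$.

Indeed, by Hoeffding's inequality a ball of radius $\sqrt q$ around a sign vector contains at most $2^qe^{-q/8}$ sign vectors. So $\Omega$ contains at least $e^{q/16}$ points at mutual distance at least $\sqrt q$. The Kullback–Leibler divergences between the corresponding samples are at most $q/200$, and Fano's inequality gives a testing error of at least $1/2$.

*Proof of Lemma 1.* Expand $T(I_Kx,\dots,I_Kx)$ using $I_Kx=\sum_{i\le K}\Psi_ic_i(x)$, collect permuted indices, and let $K\to\infty$. The array $u_k$ represents the form $T(\Psi_{k_1}\cdot,\dots,\Psi_{k_l}\cdot)$, multiplied by at most $l!$. ∎

*Proof of Lemma 2.* We have $Q_k=2^{dv/l}$ with $v=\sum_i(k_1-k_i)$. At most $(1+v)^{l-1}$ indices share given values of $v$ and $M_k$. For fixed $v$ and $\gamma\ne0$ the sum over $M_k$ is geometric, and contributes at most $CA^\gamma(1+v)^{l-1}2^{-dv(\delta-\gamma\eta)/l}$. This is summable in $v$. For $\gamma=0$, use that $M_k$ takes at most $C(1+v)\log(2A)$ values. ∎

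*Proof of Lemma 3.* Classify $u$ by $\tau_t=\lfloor n|u_t|\rfloor$. Since $\sum_t\tau_t\le n$, there are at most $\binom{m+n}n\le(e+m/n)^{2n}$ classes.

Let $Z_t=|N^{-1/2}\sum_ig_ih_t(x_i)|$. Then $Z_t^2$ is a weighted sum of squared standard normal variables with total weight at most $B^2$. Hence $\mathbb EZ_t\le B$, and by convexity $\mathbb Ee^{Z_t^2/(4B^2)}\le\sqrt2$. In particular $\mathbb E(Z_t-y)_+\le CBe^{-y^2/(4B^2)}$ for $y\ge0$.

The remainders $|u_t|-\tau_t/n$ lie in $[0,1/n]$ and sum to at most one. On the class $\tau$ we therefore have

$$\sum_t|u_t|Z_t\le\sum_t\frac{\tau_t}nZ_t+y+\frac1n\sum_t(Z_t-y)_+ .$$

Take expectations with $y=2B\sqrt{\log(e+m/n)}$. ∎

*Proof of Lemma 4.* Fix a $1/(2p)$-net of the unit sphere of $\mathbb R^m$ with at most $(1+4p)^m$ points. The norm $\|\cdot\|_{[2]}$ is at most twice the maximum over the $e^{Cm}$ tuples of net points. For a random sign array, the value at each tuple is subgaussian with variance proxy one. Thus $\mathbb E\|\omega\|_{[2]}\le C\sqrt m$, which gives (b).

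For (a), choose all entries of the $y_i$ and of $\omega$ as independent signs. Fix unit vectors $e^1,\dots,e^p$, and put $\xi_l=\langle y_1^l,e^l\rangle$ and $\xi=\xi_1\cdots\xi_p$. Let $\lambda=\frac12\sqrt{m/n}\le\frac12m^{1-p/2}$. Since $|\xi_l|\le\sqrt m$,

$$\lambda|\xi|\le|\xi_1\xi_2|/2\le(\xi_1^2+\xi_2^2)/4 .$$

The even moments of $\xi_l$ are bounded by the Gaussian ones, so $\mathbb E\xi_l^2e^{\xi_l^2/4}\le2^{3/2}$. Independence and $\cosh t\le1+t^2e^{|t|}$ now give $\mathbb Ee^{\lambda\omega_1\xi}\le1+8\lambda^2$. Multiplying over $i\le n$ and summing over the net, we obtain

$$m^{p/2}\,\mathbb E\|S_\omega\|_{[2]}\le2(Cm+8n\lambda^2)/\lambda\le C\sqrt{mn}.$$

Moreover $G_{ii}=1$ and $\mathbb EG_{ii'}^2=m^{-p}$ for $i\ne i'$, so $\mathbb E|G\omega-\omega|^2\le n^2m^{-p}\le n/64$. By Markov's inequality each of the two claimed bounds fails with probability at most $1/4$. Fubini's theorem provides the points $y_i$. ∎

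### 2.3. The main result and its proof

To include terms of lower degree, append the constant entry $1$ to $c_0(x)$, and write $\tilde\Phi_k$, $k\in\Lambda_p$, for the resulting tensors. For a regularization parameter $D\ge1$ define

$$\mathcal K=\{k\in\Lambda_p:M_k\le DQ_k^{1/2}\},\qquad \mathcal S_D=\Big\{\sum_{k\in\mathcal K}\langle u_k,\tilde\Phi_k(\cdot)\rangle:\ \|u_k\|_{1,2}\le\kappa\text{ for all }k\Big\}.$$

The set $\mathcal K$ is finite because $Q_k\le M_k$. The constant $\kappa$ is fixed in the next lemma. Let

$$\hat U_D\in\operatorname*{arg\,min}_{U\in\mathcal S_D}\ \sum_{i=1}^N(Y_i-U(X_i))^2 .\tag{7}$$

Our estimator is $[\hat U_D]$, where $[\cdot]$ denotes truncation to $[-1,1]$. We first bound the approximation error.

**Lemma 8.** There is $\kappa=\kappa(p,r,d)$ such that every $U^+\in\mathcal P_p$ is within $CD^{-a}$ of an element of $\mathcal S_D$, uniformly on $\mathbb B$.

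*Proof.* Restriction to lines and polarization bound the forms $T_l$ of $U^+$ by a constant depending on $p$. Apply Lemma 1 to each of them. Pad the indices of length $l<p$ with zeros, using the constant entry in the new factors. This gives

$$U^+=\sum_{k\in\Lambda_p}\langle u_k,\tilde\Phi_k\rangle\quad\text{on }\mathbb B,\qquad \|u_k\|_{[\infty]}\le C(p,r,d),$$

and Lemma 5 provides $\kappa$. By (3) the $k$-th term is at most $CM_k^{-a}$ in modulus. By Lemma 2, $\sum_{k\notin\mathcal K}M_k^{-a}\le CD^{-a}$. ∎

Next we bound the propagation of the noise, using offset complexities as in [18].

**Lemma 9.** Let Assumption 1 hold, and let $\hat U$ be a least squares estimator over a class $\mathcal S\subset\bigcup_{\tau\in\mathcal T}(V+\mathcal G_\tau)$, where $V$ is a linear space and the $\mathcal G_\tau$ are bounded. Suppose that $V=\{0\}$, or that $\mathcal S$ is bounded on $\mathbb B$ by a constant. Then

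$$\mathbb E\|[\hat U]-U^+\|_\rho^2\le4\inf_{U\in\mathcal S}\|U-U^+\|_\rho^2+C\Delta,\qquad \Delta=\frac{\dim V+\log\#\mathcal T}N+\frac{\max_\tau w(\mathcal G_\tau)}{\sqrt N}.$$

*Proof.* We first show that for fixed design points and $\lambda>0$,

$$\mathbb E\sup_{h\in\mathcal S-U^+}\big(\lambda\langle g,h\rangle_N-\|h\|_N^2\big)\le(\lambda+\lambda^2)\Delta .\tag{8}$$

Identify functions with vectors in $\mathbb R^N$, and let $\Pi$ be the orthogonal projection onto $V$. The expression $\lambda\langle g,h\rangle-|h|^2$ is the sum of its values at $\Pi h$ and at $h-\Pi h$. The first is at most $\lambda^2|\Pi g|^2/4$. The second is at most $\max_\tau Z_\tau$, where $Z_\tau$ is the supremum of the expression over $H_\tau=(\mathrm{Id}-\Pi)(\mathcal G_\tau-U^+)$.

Jensen's inequality gives $\mathbb E\sup_{H_\tau}\langle g,h\rangle\le\sqrt Nw(\mathcal G_\tau)$. Lemma 6, applied to $2H_\tau/\lambda$, yields $\mathbb Ee^{2Z_\tau/\lambda^2}\le e^{2\sqrt Nw(\mathcal G_\tau)/\lambda}$. Hence

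$$\mathbb E\max_\tau Z_\tau\le\tfrac{\lambda^2}2\log\#\mathcal T+\lambda\sqrt N\max_\tau w(\mathcal G_\tau),$$

and (8) follows.

For $U\in\mathcal S$, minimality gives $\|\hat U-U^+\|_N^2\le\|U-U^+\|_N^2+2\langle\varepsilon,\hat U-U\rangle_N$. Double this inequality, subtract $\|\hat U-U^+\|_N^2$, and use $\mathbb E\langle\varepsilon,U-U^+\rangle_N=0$. We get

$$\mathbb E\|\hat U-U^+\|_N^2\le2\|U-U^+\|_\rho^2+\mathbb E\sup_{h\in\mathcal S-U^+}\big(4\langle\varepsilon,h\rangle_N-\|h\|_N^2\big).\tag{9}$$

By (8) the last term is at most $C\Delta$.

It remains to pass to $\|\cdot\|_\rho$. Let $h$ range over a class bounded by $B$, and let $\zeta_i$ be independent signs. Then

$$\begin{aligned}\mathbb E\sup_h\big(\|h\|_\rho^2-2\|h\|_N^2\big)&\le\mathbb E\sup_h\big(3\langle\zeta,h^2\rangle_N-\|h\|_N^2\big)\\&\le\mathbb E\sup_h\big(6B\langle\zeta,h\rangle_N-\|h\|_N^2\big)\\&\le\mathbb E\sup_h\big(6B\sqrt{\pi/2}\,\langle g,h\rangle_N-\|h\|_N^2\big).\end{aligned}$$

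The first step is symmetrization with an independent sample, based on $x'-2x=\frac32(x'-x)-\frac12(x'+x)$. The second is the contraction principle with an additive term [20, Lemma 5], applied to the $2B$-Lipschitz map $t\mapsto t^2$ on $[-B,B]$. The third is Jensen's inequality.

If $\mathcal S$ is bounded, apply this to $\mathcal S-U^+$. If $V=\{0\}$, apply it to $[\mathcal S]-U^+$, noting that $w([\mathcal G_\tau])\le w(\mathcal G_\tau)$ by the Sudakov–Fernique inequality. In both cases (8) bounds the result by $C\Delta$. Since $|U^+|\le1$ on $\mathbb B$, truncation increases neither error, and (9) completes the proof. ∎

**Theorem 1.** Let $D\asymp N^{1/(2a+2a_p)}$. With suprema over all $\rho$ satisfying Assumption 1,

$$c\,\psi_N\le\sup_\rho\mathcal R_N(\mathcal P_p^2,\rho)\le\sup_\rho\sup_{U^+\in\mathcal P_p}\mathbb E\|[\hat U_D]-U^+\|_\rho^2\le C\psi_N .$$

*Proof of the upper bound.* Apply Lemma 3 to the $k$-th summand of $\mathcal S_D$ with $n=L_k$. Here $m\le C2^{dk_1}$, and (3) gives $B\le CM_k^{-a}L_k^{1/2}$. Since $p\ge2$,

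$$m/L_k\le CQ_k^2M_k^{2/p-1}\le CQ_k^2,\qquad\text{so}\qquad\log(e+m/L_k)\le CQ_k^{1/4}.$$

By (6), the summand splits into at most $\exp(CM_k^{2a_p}Q_k^{-3/4})$ classes, each of width at most

$$w_k=CM_k^{a_p-a}Q_k^{-3/8}.$$

Let $\tau\in\mathcal T$ specify one class for each $k\in\mathcal K$. Widths add under sums of classes, and Lemma 2 gives $\log\#\mathcal T\le CD^{2a_p}$. Moreover,

$$D^{2a_p}/N\asymp D^{-2a}\asymp N^{-\frac{2ap}{2ap+p-1}}\le C\psi_N ,$$

because $\frac{2ap}{2ap+p-1}\ge\frac{2ap+1}{2ap+p+1}$ when $a\ge a_p$. By Lemmas 8 and 9, only $\dim V$ and the widths remain to be controlled.

If $a<a_p$, take $V=\{0\}$. Lemma 2 gives $\sum_{\mathcal K}w_k\le CD^{a_p-a}$, and $D^{a_p-a}/\sqrt N\asymp D^{-2a}$.

If $a=a_p$, take $V=\{0\}$ again. Now $\sum_{\mathcal K}w_k\le C\log N$.

If $a>a_p$, the class $\mathcal S_D$ is bounded on $\mathbb B$ by $C\sum_kM_k^{a_p-a}\le C$. Fix $\eta>0$ with $\eta(a-a_p)<3/8$, and put $A=N^{p/(2ap+p+1)}$. Let $V$ be the span of the summands with $M_k\le AQ_k^{-\eta}$, and split only the other summands. By Lemma 2, $\dim V\le CA$ and the remaining widths sum to at most $CA^{a_p-a}$. Finally, $A/N=A^{a_p-a}/\sqrt N=\psi_N$. ∎

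*Proof of the lower bound.* Let $n\ge32$, and let $\mathcal J$ be a set of $J\ge1$ levels such that

$$m_j^{p-1}\le n\le m_j^p/64,\qquad n\,m_j^{p(a-a_p)}\le C\sqrt N\qquad(j\in\mathcal J).\tag{10}$$

We claim that then $\mathcal R_N(\mathcal P_p^2,\rho)\ge cnJ/N$ for some $\rho$ satisfying Assumption 1.

For each $j\in\mathcal J$, Lemma 4(a) supplies points $y_{j,i}$, a Gram matrix $G_j$, tensors $S_{j,\omega}$ and a set $\Omega_j$ of good sign vectors. Draw uniform indices $i_j\le n$ and signs $\zeta_j$, all independent, and let $\rho$ be the law of

$$X=c_0\sum_{j\in\mathcal J}2^{-js}\,\Theta_j\big(\zeta_jy^1_{j,i_j},y^2_{j,i_j},\dots,y^p_{j,i_j}\big).$$

It satisfies Assumption 1 by (4). For $\omega=(\omega^j)\in\Omega=\prod_j\Omega_j$ and a small constant $b>0$, define

$$U_\omega(x)=b\sqrt{\frac nN}\sum_{j\in\mathcal J}\big(c_02^{-js}\sqrt{m_j}\big)^{-p}\big\langle S_{j,\omega^j},z_j^1(x)\otimes\dots\otimes z_j^p(x)\big\rangle .$$

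By Lemma 4(a), (10), (4) and $p\ge2$,

$$|U_\omega(x)|\le Cb\sum_j\frac{n\,m_j^{p(a-a_p)}}{\sqrt N}\Big(\frac{|z_j(x)|^2}{m_j}\Big)^{p/2}\le Cb\|x\|_{L^2}^p .$$

So $U_\omega\in\mathcal P_p^2$ for small $b$.

Furthermore $U_\omega(X)=b\sqrt{n/N}\sum_j\zeta_j(G_j\omega^j)_{i_j}$, and the signs $\zeta_j$ make the summands orthogonal. With $G=\bigoplus_jG_j$ we get

$$\|U_\omega-U_{\omega'}\|_\rho^2=b^2|G(\omega-\omega')|^2/N .$$

Put $q=nJ$. On $\Omega$ we have $|G\omega-\omega|\le\sqrt q/4$. Hence $|\omega-\omega'|\ge\sqrt q$ implies $\frac12\sqrt q\le|G(\omega-\omega')|\le\frac52\sqrt q$. Also $\#\Omega\ge2^{q-J}\ge2^qe^{-q/16}$. For small $b$, Lemma 7 proves the claim.

It remains to choose the parameters.

- If $a>a_p$, take one level with $m_j^p\asymp N^{p/(2ap+p+1)}$, and $n=\lfloor m_j^p/64\rfloor$.
- If $a<a_p$, take one level with $m_j^p\asymp N^{1/(2a+2a_p)}$, and $n=m_j^{p-1}$.
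- If $a=a_p$, take $n=\lceil\sqrt N\rceil$ and all levels with $64n\le m_j^p\le n^{p/(p-1)}$. There are $J\asymp\log N$ of them.

In each case (10) holds and $nJ/N\asymp\psi_N$. ∎

**Remark 1.** The lower bound uses the smaller class and allows the estimator to know $\rho$. The upper bound covers the larger class without that knowledge. Hence $\psi_N$ is also the minimax rate for the polynomials bounded by one on the unit ball of $L^q(\mathbb I)$, for every $2\le q<\infty$.

**Remark 2.** The proof explains the transition. A level of dimension $m$ carries about $m^p$ monomials. For smooth predictors the hardest designs are spread over that many curves. For rough predictors they sit on only $m^{p-1}$ curves, where a bounded polynomial can take exponentially many patterns of values of the largest possible order.

### 2.4. Gaussian predictors

Let Assumption 2 hold and let $X\sim\rho$. We recall some facts on Wiener chaos, see [15]. For a bounded $l$-linear form $T$ on $C(\mathbb I)$, the Wick polynomial $W_T(x)=\mathbb E\,T(x+iX,\dots,x+iX)$ is real, and

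$$\|W_T\|_\rho^2=l!\,\|\operatorname{sym}T\|_{\mathrm{HS}(\mathcal H)}^2 .\tag{11}$$

The norm on the right is the Hilbert–Schmidt norm of the symmetrized form restricted to $\mathcal H$. Every continuous polynomial $U$ of degree at most $p$ satisfies

$$U=\sum_{l=0}^pW_{T_l}\quad\text{with }T_l=\tfrac1{l!}\,\mathbb EU^{(l)}(X),\qquad \mathbb EU(X)^4\le9^p\|U\|_\rho^4 .\tag{12}$$

For $U\in\mathcal P_p$ these forms $T_l$ have norm at most $C$, since $\|X\|_\infty$ has all moments.

**Lemma 10.** For every $n\ge1$ there are at most $e^{Cn}$ linear spaces $V_\tau$ of continuous polynomials of degree at most $p$, of dimension at most $Cn$ and independent of $\rho$, such that

$$\min_\tau\inf_{U\in V_\tau}\|U-U^+\|_\rho\le Cn^{-a-1/(2p)}\qquad\text{for all }U^+\in\mathcal P_p .$$

*Proof.* Decompose $U^+$ by (12), fix $1\le l\le p$, and expand $T_l$ by Lemma 1. Put $t_k=M_k/n$ and $R_k=Q_k\max(t_k,1/t_k)$. By Lemma 2,

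$$\sum_{k\in\Lambda_l}R_k^{-\delta}\le C_\delta\qquad\text{for every }\delta>0.\tag{13}$$

For a small $\eta>0$ let $n_k=\lfloor nR_k^{-\eta}\rfloor$. Let $u_k'$ retain the $n_k$ entries of $u_k$ of largest modulus, or all entries if there are fewer. Let $T_l'$ be the form with these finitely many coefficients. By (11) and the second estimate in (3),

$$\|W_{T_l}-W_{T_l'}\|_\rho\le C\sum_ke_k,\qquad e_k=M_k^{-a}|u_k-u_k'| .$$

Stechkin's inequality states that $|u_k-u_k'|\le(n_k+1)^{1/2-1/q}\|u_k\|_{\ell_q}$ for $q\le2$. We use it with $q=2l/(l+1)$, and with $q=1$, where $\|u_k\|_{\ell_1}\le CL_k^{1/2}\|u_k\|_{1,2}$. Lemma 5 and (6) give

$$e_k\le Cn^{-a-1/(2l)}R_k^{\eta/2}\,\chi_k,\qquad \chi_k=t_k^{-a}\min\{1,t_k^{a_l}Q_k^{-1/2}\}.$$

Let $\vartheta=\min(a,1)$. If $t_k\ge1$, the inequality $\min(1,y)\le y^\vartheta$ gives $\chi_k\le R_k^{-\vartheta/2}$. If $t_k<1$ and $e_k\ne0$, then $CM_k\ge n_k+1$, so $1/t_k\le CR_k^\eta$. In that case

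$$\chi_k\le t_k^{-a-1/2}R_k^{-1/2}\le CR_k^{\eta(a+1/2)-1/2}.$$

For small $\eta$, (13) now yields $\sum_ke_k\le Cn^{-a-1/(2l)}\le Cn^{-a-1/(2p)}$.

By (13) at most $Cn$ entries are retained. The logarithm of the number of possible sets of positions is at most

$$\sum_{n_k\ge1}n_k\log(e+CM_k/n_k)\le Cn\sum_kR_k^{-\eta}\log(eR_k)\le Cn .$$

Each position corresponds to a product of $l$ linear functionals. Its Wick polynomial lies in the span of the $2^l$ subproducts, whatever $\rho$ is. Let $\tau$ specify the positions for all $l$, and let $V_\tau$ be spanned by the constants and all these subproducts. ∎

**Theorem 2.** Under Assumption 2, for every $s>0$,

$$\mathcal R_N(\mathcal P_p^2,\rho)\asymp\mathcal R_N(\mathcal P_p,\rho)\asymp N^{-\frac{2sp+d}{2sp+dp+d}} .$$

This order is attained by an estimator that depends on $\rho$ only through $s$.

*Proof.* Put $n=N^{p/(2ap+p+1)}$, so that the claimed rate is $n/N=n^{-2a-1/p}$.

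For the upper bound, let $\hat U$ be a least squares estimator over $\bigcup_\tau V_\tau$. Let $V_\tau^+=V_\tau+\mathbb RU^+$, and let $\Pi_\tau$ project $\mathbb R^N$ onto the sample vectors of $V_\tau^+$. Inequality (9) needs no boundedness, and its last term is at most $4N^{-1}\mathbb E\max_\tau|\Pi_\tau\varepsilon|^2$. Since $\mathbb Ee^{|\Pi_\tau\varepsilon|^2/(4\sigma^2)}\le e^{Cn}$, this is at most $Cn/N$. With Lemma 10 we obtain $\mathbb E\|\hat U-U^+\|_N^2\le Cn/N$.

By (12) and the Paley–Zygmund inequality, $\rho(|h|\ge1)\ge9^{-p}/4$ whenever $h\in\bigcup_\tau V_\tau^+$ and $\|h\|_\rho^2=2$. For each $\tau$, the sets $\{|h|\ge1\}$ with $h\in V_\tau^+$ form a class of VC dimension at most $Cn$. By the Vapnik–Chervonenkis inequality [4, Chapter 12], with probability at least $1-e^{Cn\log N-cN}$ all their empirical frequencies are within $9^{-p}/8$ of their probabilities. On that event, homogeneity gives $\|h\|_\rho^2\le C\|h\|_N^2$ for all $h\in\bigcup_\tau V_\tau^+$.

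Now truncate $\hat U$ to $[-N,N]$. The exceptional event contributes at most $CN^2e^{-cN/2}$ to the risk. The same truncation changes $U^+$ by at most $C/N$ in $L^2(\rho)$, by (12). The risk is therefore at most $Cn/N$.

For the lower bound, take a level $j$ with $q=m_j^p\asymp n$. The covariance matrix of $z_j(X)$ is $\Sigma=z_jz_j^*$, where $z_j$ is regarded as an operator on $\mathcal H$. By (5) and Assumption 2, this operator has norm at most $C2^{-js}$, and its right inverse $\Theta_j$ has norm at most $C2^{js}$. Therefore

$$c2^{-2js}\,\mathrm{Id}\preceq\Sigma\preceq C2^{-2js}\,\mathrm{Id}.\tag{14}$$

For a real array $\omega$ let $T_\omega(x_1,\dots,x_p)=\langle\omega,z_j^1(x_1)\otimes\dots\otimes z_j^p(x_p)\rangle$. The $p$ groups of coordinates are disjoint, so the symmetrization of $\omega$ in $(\mathbb R^{pm_j})^{\otimes p}$ has squared norm $|\omega|^2/p!$. By (11) and (14), $\|W_{T_\omega}\|_\rho\asymp2^{-jsp}|\omega|$.

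For the sign arrays of Lemma 4(b), put $U_\omega=b\,2^{jsp}N^{-1/2}W_{T_\omega}$. If $\|x\|_{L^2}\le1$, then by (4)

$$|U_\omega(x)|\le Cb\,N^{-1/2}m_j^{ap+(p+1)/2}\,\mathbb E(1+\|X\|_{L^2})^p\le Cb .$$

Also $\|U_\omega-U_{\omega'}\|_\rho^2\asymp b^2|\omega-\omega'|^2/N$. For small $b$, Lemma 7 gives $\mathcal R_N(\mathcal P_p^2,\rho)\ge cq/N$. ∎

### 2.5. Linear regularization schemes

Call an estimator *linear* if it has the form $B(Y_1,\dots,Y_N)$, where the linear map $B:\mathbb R^N\to L^2(\rho)$ may depend on $X_1,\dots,X_N$ and on $\rho$. For fixed parameters this includes the spectral schemes of [13], the multiparameter Tikhonov scheme of [10], principal component regression, and kernel ridge regression with any kernel. The next result is an analogue of the gap between linear and nonlinear wavelet estimators [5].

**Theorem 3.** Let $\rho$ satisfy Assumption 2, or let it be the law of $c_0\sum_j2^{-js}\Theta_jy_j$ with independent signs as entries of the $y_j$, which satisfies Assumption 1. For any linear estimators $\hat U_1,\dots,\hat U_K$,

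$$\sup_{U^+\in\mathcal P_p}\mathbb E\min_{k\le K}\|\hat U_k-U^+\|_\rho^2\ge cK^{-3}N^{-\frac{2s}{2s+d}} .$$

*Proof.* Fix a level $j$, and put $m=m_j$ and $\beta=m^{-a}$. Let $f_1,\dots,f_m\in\mathcal P_p$ be the coordinates of $z_j^1/\|\phi\|_{L^1}$. By (14), or by independence, their Gram matrix in $L^2(\rho)$ has spectrum in $[\beta^2/A,A\beta^2]$ for a constant $A$. The biorthogonal system $f_\nu^*$ in their span thus satisfies

$$\sum_\nu\langle h,f_\nu^*\rangle_\rho^2\le A\beta^{-2}\|h\|_\rho^2 .\tag{15}$$

Condition on the design and put $F_\nu=(f_\nu(X_i))_{i\le N}$. Say that $B$ *serves* $\nu$ if $|F_\nu|^2\le4AN\beta^2$ and the conditional risk at $f_\nu$ satisfies

$$\|BF_\nu-f_\nu\|_\rho^2+\sigma^2\|B\|_{\mathrm{HS}}^2\le\beta^2/(4A).$$

In that case (15) gives $\langle F_\nu,B^*f_\nu^*\rangle\ge1/2$, so $|B^*f_\nu^*|^2\ge1/(16AN\beta^2)$. It also gives $\sum_\mu|B^*f_\mu^*|^2\le A\beta^{-2}\|B\|_{\mathrm{HS}}^2\le1/(4\sigma^2)$. Hence each estimator serves at most $CN\beta^2$ indices.

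Choose the smallest $j$ with $CKN\beta^2\le m/4$, so that $\beta^2\asymp(KN)^{-2a/(2a+1)}$. By averaging, there is an index $\nu$ for which the probability of being served by any of the estimators is at most $1/4$. Also $\mathbb P(|F_\nu|^2>4AN\beta^2)\le1/4$. So for $U^+=f_\nu$, with probability at least $1/2$ all $K$ conditional risks exceed $\beta^2/(4A)$.

Given the design, each loss $Z$ is a nonnegative quadratic polynomial in the Gaussian noise. The Carbery–Wright inequality [2] gives $\mathbb P(Z\le t\,\mathbb EZ)\le C\sqrt t$. With $t=cK^{-2}$ and a union bound, all $K$ losses exceed $cK^{-2}\beta^2$ with overall probability at least $1/4$. ∎

All exponents in (2) and in Theorem 2 are strictly larger than $2s/(2s+d)$. Thus no rule for selecting regularization parameters from a grid of size $N^{o(1)}$ makes a linear scheme optimal on $\mathcal P_p$. This is consistent with [11], where the target class is an ellipsoid given by a source condition.

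## 3. Computations and parameter choice

Problem (7) is a second-order cone program, namely a constrained group lasso [26] with one constraint for each $k\in\mathcal K$. It uses only finitely many point values of each $X_i$. Since $Q_k\le M_k^{2a_p}$, the choice of $D$ in Theorem 1 gives

$$M_k\le D^{1/(1-a_p)}\le CN^{8/3}\qquad(k\in\mathcal K).$$

There are $O(\log^pN)$ such indices, so the program has $O(N^3)$ unknowns for every fixed degree.

The identity

$$\|u\|_{1,2}^2=\inf\Big\{\sum_t\lambda_t|u_t|^2:\ \lambda_t>0,\ \sum_t\lambda_t^{-1}\le1\Big\}$$

relates (7) to multiparameter regularization. Each slice has its own Tikhonov parameter, and these parameters are fitted together with the coefficients.

Degree and smoothness need not be known. Fix $r$ and split the sample into halves. On the first half compute $[\hat U_D]$ for all degrees between $2$ and $\log N$ and all $D\in\{1,2,4,\dots\}$ with $D\le N^2$. Let $\hat U^*$ be the candidate with the smallest squared error on the second half.

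**Corollary 1.** For every $p\ge2$ and $0<s\le r-d/2$, we have $\mathbb E\|\hat U^*-U^+\|_\rho^2\le C\psi_N$, uniformly over $U^+\in\mathcal P_p$ and over $\rho$ satisfying Assumption 1.

*Proof.* Condition on the first half and apply Lemma 9 with $V=\{0\}$ and singletons $\mathcal G_\tau$. There are $O(\log^2N)$ candidates, so $\Delta\le CN^{-1}\log\log N$. Theorem 1 applies to one of the candidates. ∎

## 4. Examples

Brownian motion satisfies Assumption 2 with $d=1$ and $s=1/2$, since its Cameron–Martin space is $\{h\in H^1:h(0)=0\}$. A Matérn field of smoothness $s$ satisfies it as well, with $\mathcal H=H^{s+d/2}(\mathbb I)$. Theorems 1–3 give the following orders on $\mathcal P_p$.

| Predictor | Degree | Minimax risk | Lower bound for linear schemes |
|---|---|---|---|
| Brownian motion | $p$ | $N^{-\frac{p+1}{2p+1}}$ | $N^{-1/2}$ |
| Curves in $\mathbb B$, $d=1$, $s=1$ | $p$ | $N^{-\frac{2p+1}{3p+1}}$ | $N^{-2/3}$ |
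| Images in $\mathbb B$, $d=2$, $s=\frac12$ | $2$ | $N^{-1/2}\log N$ | $N^{-1/3}$ |
| Images in $\mathbb B$, $d=2$, $s=\frac12$ | $3$ | $N^{-3/7}$ | $N^{-1/3}$ |
| Matérn field, $d=2$, $s=\frac12$ | $3$ | $N^{-5/11}$ | $N^{-1/3}$ |

Each additional degree costs a power of $N$. The total cost is bounded, however: as $p\to\infty$, the exponents decrease to $2s/(2s+d)$, the classical exponent for estimating a single function of smoothness $s$ on $\mathbb I$ [24].
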